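# EXACT ASYMPTOTICS FOR REGULARIZATION BY SYNTHETIC DATA FROM A FITTED GENERATOR

Claude

*Autonomous unpublished manuscript*

A catalytic prior regularizes a likelihood with synthetic data drawn from a model fitted to the observed data. The known exact asymptotics for the resulting maximum a posteriori (MAP) estimator in logistic regression require the two datasets to be independent, and they assume that a system of equations is uniquely solvable. We remove both requirements. We first show that Gaussian synthetic data act as a ridge penalty with a random center. This finite-sample result holds for arbitrary observed data and arbitrary dependence of the generator on them. We then find the limit of the estimator in the linear asymptotic regime when the generator uses the sample covariance and a high-dimensional pilot estimate from the same data. The observed covariates need only four moments and may come from several sources. The limiting equations have at most one solution, and the estimator diverges when they have none. As special cases, we prove a conjecture of Li and Huang on the population catalytic prior and obtain Gaussian limits under an unknown covariance matrix.

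*Keywords and phrases:* catalytic prior, data reuse, logistic regression, exact asymptotics.

## 1. Introduction

When a sample is too small for a model, the fit can be stabilized with artificial observations. In the catalytic prior of Huang et al. (2020), these observations come from a simpler model fitted to the sample, and they enter the likelihood with a small weight. The sample is therefore used twice.

Li and Huang (2024) characterized the resulting MAP estimator when the dimension is proportional to the sample size. Their synthetic data come from a fixed distribution, so the second use of the sample is absent from the analysis. This paper develops the theory with that second use included.

### 1.1. MAP estimation with a fitted generator

Let $\rho(t)=\log(1+e^t)$ and $\ell_y(t)=\rho(t)-yt$. Given observations $(Y_i,X_i)\in\{0,1\}\times\mathbb R^p$ and weights $w_i>0$, put $L(\beta)=\sum_{i=1}^n w_i\ell_{Y_i}(X_i^\top\beta)$. The weights allow data from related studies to be included.

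A *generator* consists of a positive definite matrix $S$ and a *pilot* vector $\beta_s$. Both may depend on the observed data. Given all of these, we draw $M$ independent pairs
$$X_i^*\sim N(0,S),\qquad Y_i^*\mid X_i^*\sim\mathrm{Bern}(\rho'(X_i^{*\top}\beta_s)).$$
For $\tau>0$, the MAP estimator is
$$\hat\beta_M=\arg\min_\beta\Big\{\frac{L(\beta)}\tau+\frac1M\sum_{i=1}^M\ell_{Y_i^*}(X_i^{*\top}\beta)\Big\}.\tag{1}$$
For $M=\infty$, the average is replaced by its expectation under the generator. If (1) has no unique minimizer, we say that the estimator does not exist and set $\|\hat\beta_M\|=\infty$.

Theorem 4.5 of Li and Huang (2024) takes standard Gaussian covariates with true coefficient $\beta_0$, $S=I$, a deterministic $\beta_s$, and $M\asymp n\asymp p$. Assuming that the synthetic data are not separable and that four scalar equations have a unique solution, it gives
$$\hat\beta_M\approx\alpha_0\beta_0+\alpha_s\beta_s+p^{-1/2}\sigma\boldsymbol Z,\qquad \boldsymbol Z\sim N(0,I_p).\tag{2}$$
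A fitted pilot cannot simply be substituted into (2). For instance, if $\beta_s$ is the maximum likelihood estimator, then $\hat\beta_\infty=\beta_s$ for every $\tau$. For a deterministic pilot with the same norm and the same angle to $\beta_0$, Corollary 4.1 below gives $\sigma>0$.

### 1.2. Our contribution

1. We couple $\hat\beta_M$ with a ridge estimator driven by a single Gaussian vector (Theorem 2.1). The error is $O_p(M^{-1/4})$. No model is assumed for the observed data or for the way the generator was fitted.

2. We determine the limit of $\hat\beta_M$ when $S$ is the sample covariance, or a shrunken version of it, and $\beta_s$ is fitted to the same data (Theorems 3.1 and 3.2). The estimator can itself serve as the next pilot, so any fixed number of rounds of self-training is covered. The design has i.i.d. entries with a finite fourth moment.

3. We replace the assumptions of non-separability and unique solvability by a dichotomy. Either the equations have exactly one solution, which describes the estimator, or they have none and the estimator diverges.

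4. For a fixed generator, we obtain one system for any fixed number of sources and for finite or infinite $M$ (Corollary 4.1). It contains Theorems 4.3 and 4.5 of Li and Huang (2024), proves their Conjecture 4.6, and answers their question about multiple sources. Their Corollary 4.4 generates synthetic covariates from the true covariance matrix. Our Corollary 4.2 does not require that matrix to be known.

### 1.3. Related literature

Exact asymptotics for logistic regression were developed by Sur and Candès (2019), Salehi, Abbasi and Hassibi (2019), Candès and Sur (2020), and Zhao, Sur and Candès (2022). A 2026 revision of Li and Huang's paper allows any positive limit of $n/p$ and lists fitted Gaussian generators among its practical defaults. Our references to numbered statements are to the 2024 version. Sterzinger (2026) treats the related Diaconis–Ylvisaker penalty with an intercept and proves unique solvability. That work assumes Gaussian covariates, $p<n$, and a prior slope independent of the covariates. Rezaei et al. (2025) study synthetic data with a shifted covariance in linear regression.

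Successive fits on the same data are analyzed by Celentano and Montanari (2024), Celentano et al. (2025), and Cui and Lu (2026). The closest general result is that of Celentano et al. (2025), which covers smooth, strongly convex–concave updates driven by one Gaussian matrix. Problem (1) is not of that form. It has no strongly convex penalty, its synthetic design is built from the observed design, and $M/n$ may be unbounded. Theorem 2.1 converts it to a strongly convex problem, for which our Theorem 3.2 is a counterpart of their Theorem 3.1.

Several of our tools have earlier sources. Finite-sample comparisons through the convex Gaussian min-max theorem (CGMT) appear in Miolane and Montanari (2021), Loureiro et al. (2021), and Celentano, Montanari and Wei (2023). The last paper and Bellec and Koriyama (2023) study fixed-point equations through convex programs on Hilbert spaces. The operator in Section 3.1 repackages state evolution in the manner of Yang (2020), and Celentano et al. (2025) also announce an infinite-dimensional representation. Universality is inherited from Wang, Zhong and Fan (2024). The contraction in Appendix A.6 adapts an idea of Bolthausen (2014).

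### 1.4. Organization and Notation

Section 2 gives the finite-sample comparison, Section 3 the main theorem, and Section 4 two applications. Section 5 discusses limitations. The appendix contains the proofs.

We write $\langle a,b\rangle_S=a^\top Sb$, with norm $\|\cdot\|_S$. For scalar random variables, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$. The variables $Z,Z_1,Z_2,Z_3$ are independent standard normals, $W_2$ is the quadratic Wasserstein distance, and $1/\infty=0$. An *isonormal process* is a linear isometry from a Hilbert space into centered, jointly Gaussian variables.

## 2. Synthetic data as a randomized ridge penalty

In this section the observed data and the generator are fixed. Informally, we show that $\hat\beta_M$ has nearly the same law as
$$\tilde\beta=\arg\min_\beta\Big\{\frac{L(\beta)}\tau+\frac\lambda2\|\beta\|_S^2-\zeta\langle\beta_s,\beta\rangle_S-\frac r{\sqrt M}x^\top\beta\Big\},\qquad x\sim N(0,S).\tag{3}$$

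To define the coefficients, take a centered Gaussian pair $(W,W_s)$ and a number $\gamma\ge0$. Given the pair, let $Y\sim\mathrm{Bern}(\rho'(W_s))$. For $y\in\{0,1\}$, define $v_y$ and $\psi_y$ by
$$v_y+\gamma\psi_y=W,\qquad\psi_y=\rho'(v_y)-y,$$
and set
$$\lambda=\mathbb E\frac{\rho''(v_Y)}{1+\gamma\rho''(v_Y)},\qquad\zeta=\mathbb E[\rho''(W_s)(\psi_0-\psi_1)],\qquad r=\|\psi_Y\|.\tag{4}$$
When the covariance of $(W,W_s)$ is the Gram matrix of two elements $\theta,\theta_s$ of a Hilbert space, we denote this triple by $\Gamma(\theta,\theta_s,\gamma)$. It is continuous in the Gram matrix and in $\gamma$.

Regard $\tilde\beta$ and $\beta_s$ as functions of $x$, with inner product $\mathbb E_x\langle\cdot,\cdot\rangle_S$. The coefficients in (3) are chosen by solving
$$(\lambda,\zeta,r)=\Gamma(\tilde\beta,\beta_s,\gamma_s),\qquad\gamma_sr=\mathbb E_x[x^\top\tilde\beta]/\sqrt M,\tag{5}$$
with $\lambda>0$ and $\gamma_s\ge0$. We also need the separability boundary of Candès and Sur (2020),
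$$h_{\rm MLE}(\kappa)=\inf_{a\in\mathbb R}\mathbb E\big[\{(1-2Y)(aZ_1+Z_2)\}_+^2\big],\qquad Y\sim\mathrm{Bern}(\rho'(\kappa Z_1)).$$
It is positive and continuous, with $h_{\rm MLE}(\kappa)\le h_{\rm MLE}(0)=1/2$.

**CONDITION 1.** For a constant $B>1$, we have $L(0)\le B\tau$, $\kappa:=\|\beta_s\|_S\le B$, and $p/M\le(1-1/B)h_{\rm MLE}(\kappa)$.

Since $L(0)=\log 2\cdot\sum_iw_i$, the analyst controls every quantity in this condition.

**THEOREM 2.1.** *Under Condition 1, system (5) has a unique solution. There are constants $c,C>0$, depending only on $B$, such that $\mathbb E_x\|\tilde\beta\|_S^2\le C$ and the following holds. For every $\eta\in(0,1]$, the vector $x$ can be coupled with the synthetic data so that*
$$\mathbb P\big(\hat\beta_M\text{ exists and }\|\hat\beta_M-\tilde\beta\|_S\le\eta\big)\ge1-Ce^{-cM\eta^4}.$$
*For $M=\infty$, we have $\hat\beta_\infty=\tilde\beta$.*

The theorem compares the full $p$-dimensional laws. The synthetic data shrink the estimator toward $(\zeta/\lambda)\beta_s$, and a finite $M$ perturbs this center by Gaussian noise whose $S$-norm is of order $\sqrt{p/M}$. The coupling error is of smaller order than this noise whenever $M=o(p^2)$.

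## 3. Characterization in the linear asymptotic regime

We now let the observed data be random, with design matrix $X\in\mathbb R^{n\times p}$.

**CONDITION 2.** We have $n/p\to\delta\in(0,\infty)$. The entries of $X$ are i.i.d. from a fixed law with mean zero, variance one and finite fourth moment. The rows are divided deterministically into groups $k=0,\dots,K$ with limiting proportions $\pi_k$. In group $k$,
$$w_i=\bar w_k>0,\qquad Y_i=\mathbf 1\{U_i\le\rho'(X_i^\top\beta_k)\},$$
where the $U_i$ are i.i.d. uniform and independent of $X$. The vectors $\beta_k$ are deterministic, and the empirical law of $\sqrt p(\beta_{0,j},\dots,\beta_{K,j})$, $j\le p$, converges in $W_2$ to the law of $(b_0,\dots,b_K)$.

Group 0 is the target sample. Empty groups are allowed, so a deterministic pilot can be listed among the $\beta_k$.

### 3.1. Limits of data-dependent vectors

The limit of a pilot must record how the pilot depends on $X$. We use two probability spaces. The first represents a typical coordinate and carries $(b_0,\dots,b_K)$. The second represents a typical row and carries a group label $k\sim(\pi_k)$ and an independent uniform $U$. Each also carries finitely many independent standard normal *seeds*. We call all these the *initial variables*.

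Let $\mathcal H_0$ be the $L^2$ space of the initial coordinate variables. For $j=0,1,\dots$, perform the following two steps, using new independent normals each time.

- Define or extend an isonormal process $G$ on $\mathcal H_j$, with values on the row space. Let $\mathcal K_{j+1}$ be the $L^2$ space generated by the initial row variables and $G\mathcal H_j$.
- Define or extend an isonormal process $H$ on $\mathcal K_{j+1}$, with values on the coordinate space. Let $\mathcal H_{j+1}$ be the $L^2$ space generated by the initial coordinate variables and $H\mathcal K_{j+1}$.

Let $\mathcal H$ and $\mathcal K$ be the closures of the two unions, and define
$$A=G+\delta^{-1/2}H^*:\mathcal H\to\mathcal K,\qquad A^*=G^*+\delta^{-1/2}H.$$
The triangle inequality gives $(1-\delta^{-1/2})\|b\|\le\|Ab\|\le(1+\delta^{-1/2})\|b\|$. On the row space, put $w=\bar w_k$ and $Y=\mathbf 1\{U\le\rho'(Gb_k)\}$.

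A *program* is a fixed, finite computation. It starts from the vectors $\sqrt p\beta_k$, the group labels, $(U_i)$, and independent standard normal seed vectors. Each step applies a Lipschitz function coordinatewise to earlier vectors of equal length, or multiplies an earlier vector by $X/\sqrt p$ or $\sqrt pX^\top/n$. Its *limit* is the result of the same steps applied to the initial variables, with $A$ and $A^*$ in place of the two matrices.

A random vector $\boldsymbol b\in\mathbb R^p$ *has limit* $b\in\mathcal H$ if, for every $\eta>0$, some program output $\boldsymbol b'$ with limit $b'$ satisfies
$$\|b-b'\|\le\eta,\qquad\mathbb P(\|\boldsymbol b-\boldsymbol b'\|\le\eta\sqrt p)\to1.$$
The definition in $\mathbb R^n$ is analogous. Having limits implies joint $W_2$ convergence of empirical laws (Lemma A.3).

**CONDITION 3.** We have $\tau/n\to\tau_0\in(0,\infty)$ and $M/n\to m\in(0,\infty]$, where $M=\infty$ is allowed. The vector $\sqrt p\beta_s$ has a limit $b_s$. For some $\vartheta\in[0,1]$,
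$$S=(1-\vartheta)I+\vartheta X^\top X/n,$$
and $\delta>1$ if $\vartheta=1$.

Admissible pilots include any fixed number of gradient or proximal gradient steps. They also include the elastic-net minimizer of $L(\beta)/n+a_1\|\beta\|_1/\sqrt p+a_2\|\beta\|^2$, with $a_1\ge0$ and $a_2>0$. Indeed, proximal gradient descent converges geometrically both for this problem and for its limit in $\mathcal H$.

### 3.2. Exact asymptotics with a fitted generator

Adjoin a new coordinate seed $g$ and a new row seed $g'$. On $\mathcal H$, define an equivalent inner product and a linear functional by
$$\langle b,b'\rangle_S=(1-\vartheta)\langle b,b'\rangle+\vartheta\langle Ab,Ab'\rangle,\qquad t(b)=\sqrt{\frac{1-\vartheta}{m\delta}}\langle g,b\rangle+\sqrt{\frac\vartheta m}\langle g',Ab\rangle.$$
The limiting forms of (3) and (5) are
$$\tilde b=\arg\min_{b\in\mathcal H}\Big\{\frac{\mathbb E[w\ell_Y(Ab)]}{\tau_0}+\frac\lambda2\|b\|_S^2-\zeta\langle b_s,b\rangle_S-r\,t(b)\Big\},\tag{6}$$
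$$(\lambda,\zeta,r)=\Gamma(\tilde b,b_s,\gamma_s),\qquad\gamma_sr=t(\tilde b),\tag{7}$$
where $\Gamma$ uses $\langle\cdot,\cdot\rangle_S$. Our main result follows.

**THEOREM 3.1.** *Suppose Conditions 2 and 3 hold.*

(i) *System (7) has at most one solution. It has one if $m\delta\,h_{\rm MLE}(\|b_s\|_S)>1$, and in particular if $m=\infty$.*

(ii) *If (7) has a solution, then $\hat\beta_M$ exists with probability tending to one. The two new seed vectors can be coupled with the synthetic data so that $\sqrt p\hat\beta_M$ has limit $\tilde b$. Consequently, for every continuous $\Psi$ of at most quadratic growth,*
$$\frac1p\sum_{j=1}^p\Psi\big(\sqrt p\hat\beta_{M,j},\sqrt p\beta_{s,j},\sqrt p\beta_{0,j},\dots,\sqrt p\beta_{K,j}\big)\xrightarrow{\mathbb P}\mathbb E\,\Psi(\tilde b,b_s,b_0,\dots,b_K).$$

(iii) *If (7) has no solution, then $\|\hat\beta_M\|\to\infty$ in probability.*

**REMARK 1.** By (ii), $\hat\beta_M$ is itself an admissible pilot. The theorem can therefore be applied repeatedly when each fit labels the next synthetic sample and the observed data are reused throughout.

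### 3.3. Reduction to finitely many equations

Call a pair of finite-dimensional subspaces $\mathcal B\subset\mathcal H$, $\mathcal U\subset\mathcal K$ *closed* if

- each element of $\mathcal B$ is a function of the initial coordinate variables and $H\mathcal U$;
- each element of $\mathcal U$ is a function of the initial row variables and $G\mathcal B$.

An element of such a $\mathcal B$ is said to have *finite rank*. Limits of programs have finite rank: take the spans of all variables in the program.

Suppose $b_s\in\mathcal B$. Enlarge $\mathcal B$ to contain $H\mathcal U$, $g$ and $b_0,\dots,b_K$, which keeps the pair closed. After multiplication by $\tau_0$, the objective in (6) is $\mathbb Ef(Ab)+\mu\|b\|^2/2-\langle d,b\rangle$, where
$$\mu=\tau_0(1-\vartheta)\lambda,\qquad d=\tau_0\Big\{(1-\vartheta)\zeta b_s+r\sqrt{\tfrac{1-\vartheta}{m\delta}}\,g\Big\},$$
$$f(v)=w\ell_Y(v)+\tau_0\Big\{\frac{\vartheta\lambda}2v^2-\Big(\vartheta\zeta Ab_s+r\sqrt{\tfrac\vartheta m}\,g'\Big)v\Big\}.$$
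Let $\mathcal F$ be generated by the initial row variables and $G\mathcal B$, and let $Z$ be independent of $\mathcal F$. For $b^\circ\in\mathcal B$, $u\in\mathcal U$, $\sigma\ge0$ and $\gamma>0$, define $V$ by
$$V+\gamma\{f'(V)-u\}=Ab^\circ+\sigma Z.\tag{8}$$
Consider the system
$$\begin{cases}u=\mathrm{Proj}_{\mathcal U}f'(V),\\[2pt]0=\mathbb E[f'(V)Ab]+\langle\mu b^\circ-d,b\rangle\quad\text{for all }b\in\mathcal B,\\[2pt]\sigma^2=\delta\gamma^2\,\mathbb E\{f'(V)-u\}^2,\\[2pt]\dfrac1\delta=\gamma\mu+\mathbb E\dfrac{\gamma f''(V)}{1+\gamma f''(V)}.\end{cases}\tag{9}$$

**THEOREM 3.2.** *Suppose Conditions 2 and 3 hold and $b_s$ has finite rank. For every $\lambda>0$ and $\zeta,r\in\mathbb R$, system (9) has exactly one solution. There is a standard normal $h\in\mathcal H$, independent of $\mathcal B$ and of the initial coordinate variables, such that, with $Z=Gh$,*
$$\tilde b=b^\circ+\sigma h,\qquad A\tilde b=V.$$
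*Moreover, $\tilde b$ has finite rank.*

Thus (7) and (9) together form a finite system to which Theorem 3.1 applies. The same is true in every later round of self-training.

For an example, take $K=0$ and the marginal regression pilot $\beta_s=n^{-1}\sum_i(Y_i-\frac12)X_i$. Then $\mathcal U$ is spanned by $u_0=Y-\frac12$, and
$$b_s=\mathbb E[\rho''(Gb_0)]\,b_0+\delta^{-1/2}Hu_0,\qquad Ab_s=Gb_s+u_0/\delta.$$
The term $u_0/\delta$ is the influence of a response on its own fitted value. It is absent for a deterministic pilot.

## 4. Applications

### 4.1. Multiple sources and the population catalytic prior

Let $\vartheta=0$ and let $\beta_s$ be deterministic. Treat the synthetic data as one more group, indexed by $s$, and put
$$c_k=\pi_k\bar w_k,\quad\gamma_k=\gamma\bar w_k\quad(0\le k\le K),\qquad c_s=\tau_0,\quad\gamma_s=\gamma\tau_0/m.$$
The unknowns are $\bar b\in\mathrm{span}\{b_k\}$, $\sigma\ge0$ and $\gamma>0$. Let $(\lambda_k,\zeta_k,r_k)=\Gamma(\bar b+\sigma Z,b_k,\gamma_k)$, with $Z$ independent of the $b_k$. With sums over $k\in\{0,\dots,K,s\}$, the system becomes
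$$\bar b=\delta\gamma\sum_kc_k\zeta_kb_k,\qquad\sigma^2=\delta\gamma\sum_kc_k\gamma_kr_k^2,\qquad1=\delta\gamma\sum_kc_k\lambda_k.\tag{10}$$

**COROLLARY 4.1.** *In this setting, Theorem 3.1 holds with (10) in place of (7) and with $\tilde b=\bar b+\sigma Z$. If $X$ is Gaussian, convergence of the Gram matrix of the $\beta_k$ suffices for parts (i) and (iii). Under this weaker assumption, a solution of (10) gives*
$$\Big\|\hat\beta_M-\delta\gamma\sum_kc_k\zeta_k\beta_k-p^{-1/2}\sigma\boldsymbol Z\Big\|\xrightarrow{\mathbb P}0$$
*for a suitably coupled $\boldsymbol Z\sim N(0,I_p)$.*

For a single observed group with unit weights, (10) is system (11) of Li and Huang (2024). If also $m=\infty$ and $\beta_s=0$, it is their system (15). That system therefore always has a unique solution, and their Conjecture 4.6 holds. Their indicator test functions are covered because $\sigma>0$.

### 4.2. Inference under an unknown covariance

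Suppose there is one group with unit weights and $X_i\sim N(0,\Sigma)$, where $\Sigma$ is any positive definite matrix. Take $S=X^\top X/n$ and $\beta_s=0$. Let $Y\sim\mathrm{Bern}(\rho'(\kappa_1Z_1))$, and define $V$ and $\psi$ by
$$V+\gamma\psi=\alpha\kappa_1Z_1+\sigma Z_2,\qquad\psi=\rho'(V)-Y+\tau_0(\lambda V-rZ_3/\sqrt m).$$
The relevant equations are
$$\begin{gathered}\mathbb E[Z_1\psi]=0,\qquad\sigma^2=\delta\gamma^2\mathbb E\psi^2,\qquad\mathbb E\frac1{1+\gamma\rho''(V)+\gamma\tau_0\lambda}=1-\frac1\delta,\\(\lambda,\zeta,r)=\Gamma\big(V,0,\gamma\tau_0(1-1/\delta)/m\big).\end{gathered}\tag{11}$$

**COROLLARY 4.2.** *Suppose $n/p\to\delta>1$, $\tau/n\to\tau_0\in(0,\infty)$, $M/n\to m\in(2/\delta,\infty]$ and $\beta_0^\top\Sigma\beta_0\to\kappa_1^2>0$. Then (11) has a unique solution, and for a suitably coupled $\boldsymbol Z\sim N(0,I_p)$,*
$$\|\Sigma^{1/2}(\hat\beta_M-\alpha\beta_0)-p^{-1/2}\sigma\boldsymbol Z\|\xrightarrow{\mathbb P}0.$$
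*For deterministic $a\ne0$ with $\sqrt p\,a^\top\beta_0=O(\|a\|_{\Sigma^{-1}})$,*
$$\frac{\sqrt p\,a^\top(\hat\beta_M-\alpha\beta_0)}{\sigma\|a\|_{\Sigma^{-1}}}\rightsquigarrow N(0,1).$$

Since $n\,a^\top\Sigma^{-1}a/a^\top S^{-1}a\sim\chi^2_{n-p+1}$, one may replace $\|a\|^2_{\Sigma^{-1}}$ by $(1-p/n)a^\top S^{-1}a$. The signal strength $\kappa_1$ is then the only unknown needed for a confidence interval.

## 5. Discussion

The analysis has two parts. Given the observed data, the synthetic sample is equivalent to a randomized ridge penalty. The effect of fitting the generator is then determined by the joint limit of the pilot and the design.

Some restrictions remain. The synthetic covariates are centered Gaussian, so generators based on resampling are not covered. We do not claim that the rate $M^{-1/4}$ is sharp. Section 3 has no intercept, gives no rate, and keeps the numbers of sources and rounds fixed.

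## APPENDIX A: PROOFS

### A.1. A convex program for the coefficients

Let $z$ be an isonormal process on a separable Hilbert space. Take $(W,W_s)=(z(\theta),z(\theta_s))$ in (4), and write $V=v_Y$ and $\psi=\psi_Y$. Gaussian integration by parts, applied to $\mathbb E[\psi\mid z]=\rho'(W_s)\psi_1+\{1-\rho'(W_s)\}\psi_0$, gives
$$\mathbb E[\psi\,z(\theta')]=\langle\lambda\theta-\zeta\theta_s,\theta'\rangle.\tag{12}$$
As $\gamma$ increases, $|W-V|$ increases strictly and continuously from $0$ to $\infty$. So does $\gamma r=\|W-V\|$. For $t\ge0$ there is thus a unique $\gamma$ with $\gamma r=t$, and it is continuous in $(\theta,t)$. With this $\gamma$, put $R(\theta,t)=\mathbb E\ell_Y(V)\ge0$.

**LEMMA A.1.** *Let $F$ be convex, continuous and Gateaux differentiable, and let $t(\theta)=\langle\bar x,\theta\rangle$. For $\lambda>0$, let $\tilde\theta(\lambda,\zeta,r)$ minimize $F(\theta)+\lambda\|\theta\|^2/2-\zeta\langle\theta_s,\theta\rangle-r\,t(\theta)$. Assume that either $\bar x=0$, or $t(\tilde\theta(\lambda,\zeta,r))>0$ whenever $r>0$.*

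*Then $J(\theta)=F(\theta)+R(\theta,t(\theta))$ is continuous and strictly convex on $\{t\ge0\}$. Its minimizers correspond one-to-one, through $\theta=\tilde\theta$, to the solutions of*
$$(\lambda,\zeta,r)=\Gamma(\tilde\theta,\theta_s,\gamma_s),\qquad\gamma_sr=t(\tilde\theta).$$

*Proof.* Use primes for the quantities attached to $(\theta',t')$. Convexity of $\ell_Y$, (12) and the Cauchy–Schwarz inequality give
$$\begin{aligned}R(\theta',t')-R(\theta,t)&\ge\mathbb E[\psi(V'-V)]=\mathbb E[\psi z(\theta'-\theta)]-\gamma'\mathbb E[\psi\psi']+\gamma r^2\\&\ge\langle\lambda\theta-\zeta\theta_s,\theta'-\theta\rangle-r(t'-t).\end{aligned}$$
Equality forces $V'=V$, and hence $z(\theta'-\theta)=(\gamma'-\gamma)\psi$. A bounded centered Gaussian variable vanishes, so $\theta'=\theta$. This proves strict convexity of $J$. The displayed subgradient is continuous, so it also gives the directional derivatives of $R$.

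Therefore a feasible $\theta$ minimizes $J$ if and only if
$$\nabla F(\theta)+\lambda\theta-\zeta\theta_s=(r+\nu)\bar x,\qquad\nu\ge0,\qquad\nu\,t(\theta)=0,$$
with coefficients evaluated at $(\theta,t(\theta))$. The first relation says that $\theta=\tilde\theta(\lambda,\zeta,r+\nu)$. The assumption then gives $\nu\bar x=0$, and the conditions reduce to the stated system. Finally, $\theta$ determines $\gamma_s$ and $(\lambda,\zeta,r)$. ∎

### A.2. The coupling

We use two published results.

*CGMT* (Thrampoulidis, Oymak and Hassibi, 2015, Theorem 3). Let $\Phi$ and $\phi$ be the values of $\min_\theta\max_u$, over compact sets, of
$$u^\top\boldsymbol G\theta+q(\theta,u)\qquad\text{and}\qquad\|\theta\|\boldsymbol h^\top u-\|u\|\boldsymbol g^\top\theta+q(\theta,u).$$
Here $q$ is continuous and $\boldsymbol G,\boldsymbol g,\boldsymbol h$ have i.i.d. standard normal entries. Then $\mathbb P(\Phi<v)\le2\mathbb P(\phi\le v)$. If the sets are convex and $q$ is convex–concave, then also $\mathbb P(\Phi>v)\le2\mathbb P(\phi\ge v)$.

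*Strassen's theorem* (Strassen, 1965). If $\mathbb P(\theta\in\mathcal S)\le\mathbb P(\mathrm{dist}(\theta',\mathcal S)\le\eta)+\pi$ for all closed $\mathcal S$, then some coupling satisfies $\mathbb P(\|\theta-\theta'\|>\eta)\le\pi$.

Let $F:\mathbb R^p\to\mathbb R$ be convex and let $e$ be a unit vector. Let $\hat\theta$ be a measurable choice of minimizer of
$$F(\theta)+\frac1M\sum_{i=1}^M\ell_{Y_i}(z_i^\top\theta),\qquad z_i\sim N(0,I_p),\quad Y_i\sim\mathrm{Bern}(\rho'(\kappa z_i^\top e)),\tag{13}$$
with $\hat\theta=0$ if there is none. Given $a\in\mathbb R$ and $s,\gamma_s\ge0$, compute $(\lambda,\zeta,r)$ from (4) with $(W,W_s,\gamma)=(aZ_1+sZ_2,\kappa Z_1,\gamma_s)$. For $\boldsymbol g\sim N(0,I_p)$, let $\tilde\theta$ minimize
$$Q(\theta)=F(\theta)+\frac\lambda2\|\theta\|^2-\zeta\kappa\,e^\top\theta-\frac r{\sqrt M}\boldsymbol g^\top\theta.$$
Write $\theta^\perp=\theta-(e^\top\theta)e$ and $T=(e^\top\tilde\theta,\|\tilde\theta^\perp\|,\boldsymbol g^\top\tilde\theta/\sqrt M)$.

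**PROPOSITION A.2.** *Suppose $|a|,s,\gamma_s,\kappa,p/M\le B$. There are $c_0,c,C>0$, depending only on $B$, with the following property. If $\eta\in(0,1]$ and*
$$\mathbb P\big(\|T-(a,s,\gamma_sr)\|\le c_0\eta^2\big)\ge1/2,\tag{14}$$
*then there is a coupling under which, with probability at least $1-Ce^{-cM\eta^4}$, the minimizers of (13) form a nonempty bounded set and $\|\hat\theta-\tilde\theta\|\le\eta$.*

*Proof.* Put $\epsilon=c_0\eta^2\le1$, and first let $M<\infty$. Call an event *likely* if its probability is at least $1-Ce^{-cM\epsilon^2}$. Since $|V|\le|W|+\gamma_s$, we have $c\le\lambda,r\le1$.

*Step 1: concentration.* The map $\boldsymbol g\mapsto\tilde\theta$ is $C/\sqrt M$-Lipschitz. The ball $\|\boldsymbol g\|\le(\sqrt B+2)\sqrt M$ has probability at least $1-e^{-2M}$, so it meets the event in (14). Hence $\|\tilde\theta\|\le C_0$ throughout this ball.

On the ball, the subgradient $\zeta\kappa e+r\boldsymbol g/\sqrt M-\lambda\tilde\theta$ of $F$ at $\tilde\theta$ is bounded. Thus $F(\tilde\theta)$ is $C/\sqrt M$-Lipschitz there, and Gaussian concentration applies to a Lipschitz extension of it. By Gaussian isoperimetry, it is also likely that $\boldsymbol g$ lies within $\epsilon\sqrt M$ of the event in (14). Therefore, for some deterministic $F_0$, it is likely that $\boldsymbol g$ is in the ball and
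$$\|T-(a,s,\gamma_sr)\|\le C\epsilon,\qquad|F(\tilde\theta)-F_0|\le\epsilon,\qquad|\boldsymbol g^\top e|\le\epsilon\sqrt M.\tag{15}$$

*Step 2: the auxiliary problem.* Let $\mathbb B=\{\|\theta\|\le C_0+1\}$. Write $\ell_y(v)=\max_{u\in[-y,1-y]}\{uv-\ell_y^*(u)\}$, and condition on $Z_{1i}=z_i^\top e$ and $Y_i$. The CGMT compares (13), on compact subsets of $\mathbb B$, with
$$\mathcal A(\theta)=F(\theta)+\max_u\Big\{\mathbb E_M[uW_\theta-\ell_Y^*(u)]-t_\theta(\mathbb E_Mu^2)^{1/2}\Big\}.$$
Here $\mathbb E_M$ averages over $M$ i.i.d. copies of $(Z_1,Z_2,Y)$, and
$$W_\theta=(e^\top\theta)Z_1+\|\theta^\perp\|Z_2,\qquad t_\theta=\boldsymbol g^\top\theta^\perp/\sqrt M.$$
To obtain the comparison with $\theta^\perp$ in the bilinear term, apply the theorem to the variable $\theta^\perp+\varsigma(e^\top\theta)e$ and let $\varsigma\downarrow0$.

Put $\Delta=(e^\top\theta-a,\|\theta^\perp\|-s)$, so that
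$$W_\theta-V=\Delta_1Z_1+\Delta_2Z_2+\gamma_s\psi.$$
We need two test functions. With $P_y=\mathbb P(Y=y\mid Z_1)$, let
$$\chi=\frac{|\psi_{1-Y}|}{P_Y(|\psi_0|+|\psi_1|)}.$$
Since $\psi_1<0<\psi_0$, we have $\mathbb E[\chi\mid Z_1,Z_2]=1$ and $\mathbb E[\chi\psi\mid Z_1,Z_2]=0$. For $j=1,2$, a constant multiple $\varphi_j$ of $\chi Z_j\mathbf 1\{|Z_1|,|Z_2|\le1\}$ therefore satisfies
$$|\varphi_j|\le C,\qquad\mathbb E[\varphi_j\psi]=0,\qquad\mathbb E[\varphi_jZ_l]=\mathbf 1\{j=l\}.$$
The variables $\ell_Y(V)$, $|Z_j|$, $\psi Z_j$, $\psi^2$, $\varphi_jZ_l$, $\varphi_j\psi$ and $\varphi_j\varphi_l$ are uniformly sub-Gaussian. It is likely that all their averages are within $\epsilon$ of their means. Assume this and (15) in the next step.

*Step 3: two bounds.* Let $v_*=F_0+\mathbb E\ell_Y(V)$. From $\ell_Y^*(u)\ge uV-\ell_Y(V)$, $|u|\le1$ and the Cauchy–Schwarz inequality,
$$\mathcal A(\tilde\theta)\le v_*+\big|\gamma_s(\mathbb E_M\psi^2)^{1/2}-t_{\tilde\theta}\big|+C\epsilon\le v_*+C\epsilon.\tag{16}$$

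For a lower bound at $\theta\in\mathbb B$, choose $u=\psi+\varphi$ with $\varphi=c_1(\Delta_1\varphi_1+\Delta_2\varphi_2)$. Where $\varphi\ne0$, the value $\psi+Y=\rho'(V)$ lies in $[c,1-c]$. For small $c_1$, this $u$ is therefore feasible, and Taylor's theorem gives
$$\ell_Y^*(u)\le uV-\ell_Y(V)+C\varphi^2.$$
By (12) and the choice of the $\varphi_j$,
$$\mathbb E[u(W_\theta-V)]=(\lambda a-\zeta\kappa)\Delta_1+\lambda s\Delta_2+\gamma_sr^2+c_1\|\Delta\|^2,$$
$$0\le\|u\|-r\le Cc_1^2\|\Delta\|^2.$$
Also $|t_\theta|\le C$ and $2(a\Delta_1+s\Delta_2)=\|\theta\|^2-a^2-s^2-\|\Delta\|^2$. Fix $c_1\le\lambda$, depending only on $B$, so small that the terms of order $c_1^2$ total at most $c_1\|\Delta\|^2/2$. Then
$$\mathcal A(\theta)\ge Q(\theta)-q_0+\mathbb E\ell_Y(V)-\frac{\lambda-c_1}2\|\Delta\|^2-C\epsilon,$$
where $q_0=\lambda(a^2+s^2)/2-\zeta\kappa a-\gamma_sr^2$.

By (15), $|Q(\tilde\theta)-F_0-q_0|\le C\epsilon$ and $\|\Delta\|\le\|\theta-\tilde\theta\|+C\epsilon$. Since $Q$ is $\lambda$-strongly convex, we obtain
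$$\mathcal A(\theta)\ge v_*+\frac{c_1}2\|\theta-\tilde\theta\|^2-C\epsilon\qquad\text{for all }\theta\in\mathbb B.\tag{17}$$

*Step 4: the coupling.* Fix a closed set $\mathcal S$. The variable $D=\mathrm{dist}(\tilde\theta,\mathcal S)$ is $C/\sqrt M$-Lipschitz in $\boldsymbol g$. If its median is at most $\eta/2$, then $\mathbb P(D\le\eta)\ge1-e^{-cM\eta^2}$.

Otherwise $D\ge\eta/4$ is likely. In that case (17) gives $\mathcal A\ge v_*+c_1\eta^2/32-C\epsilon$ on $(\mathcal S\cap\mathbb B)\cup\partial\mathbb B$. Choose $c_0$ small and apply both CGMT inequalities at the level $v_*+c_1\eta^2/64$, using (16). It is likely that the minimum of (13) over this set exceeds its minimum over $\mathbb B$. By convexity, global minimizers then exist, lie inside $\mathbb B$, and avoid $\mathcal S$. The choice $\mathcal S=\varnothing$ proves existence and boundedness.

In both cases $\mathbb P(\hat\theta\in\mathcal S)\le\mathbb P(D\le\eta)+Ce^{-cM\eta^4}$. Strassen's theorem couples $\hat\theta$ and $\tilde\theta$. The synthetic data and $\boldsymbol g$ are then drawn from their conditional laws given these vectors.

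If $M=\infty$, then (13) equals $\mathcal A$ with expectations and $t_\theta=0$. The bounds (16) and (17) hold deterministically and give the claim. ∎

### A.3. Proof of Theorem 2.1

Put $\theta=S^{1/2}\beta$, $\kappa e=S^{1/2}\beta_s$, $x=S^{1/2}\boldsymbol g$ and $F(\theta)=L(S^{-1/2}\theta)/\tau$. Apply Lemma A.1 to square-integrable functions $\theta(\boldsymbol g)$, with the functional $\mathbb EF(\theta)$ and with $t(\theta)=\mathbb E[\boldsymbol g^\top\theta]/\sqrt M$.

For $r>0$ and $M<\infty$, the first-order conditions give $(\boldsymbol g-\boldsymbol g_1)^\top\{\tilde\theta(\boldsymbol g)-\tilde\theta(\boldsymbol g_1)\}>0$ whenever $\boldsymbol g\ne\boldsymbol g_1$. Averaging over independent copies gives $t(\tilde\theta)>0$, as the lemma requires.

We next show that $J$ is coercive. For feasible $\theta\ne0$, set $a=\mathbb E[e^\top\theta]$ and $s^2=\mathbb E\|\theta\|^2-a^2$. Let $W=aZ_1+sZ_2$ and $N=\{(1-2Y)W\}_+$. Then
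$$\|N\|^2\ge s^2h_{\rm MLE}(\kappa),\qquad\|N\|^2\ge\mathbb E[W^2\rho'(-\kappa|Z_1|)]\ge c\|W\|^2.$$
The second bound implies $\mathbb E(N/\|N\|)^3\le C$. The first, with Condition 1, implies
$$\|V-W\|=t(\theta)\le s\sqrt{p/M}\le\sqrt{1-1/B}\,\|N\|.$$
Let $N_1=\min(N/\|N\|,C_1)$. Since $\ell_Y(V)\ge\{(1-2Y)V\}_+$, a sufficiently large $C_1$ gives
$$C_1R(\theta,t(\theta))\ge\mathbb E[N_1N]-t(\theta)\ge\Big(1-\frac C{C_1}-\sqrt{1-1/B}\Big)\|N\|\ge c\sqrt{a^2+s^2}.$$
Also $J(0)\le B+\log2$. Thus $J$ has a unique minimizer, which has $a^2+s^2\le C$, and (5) has a unique solution. At this solution $\|V\|\le C$. Chebyshev's inequality gives $r\ge c$, and so $\gamma_s=t/r\le C$.

By the Gaussian Poincaré inequality, each coordinate of $T$ has variance at most $C/M$. Moreover $\mathbb ET_1=a$, $\mathbb ET_3=\gamma_sr$, and $s^2=(\mathbb ET_2)^2+\mathrm{Var}\,T_1+\mathrm{Var}\,T_2$. Hence (14) holds once $M\eta^4$ exceeds a constant. For smaller values the claimed bound is trivial after enlarging $C$.

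Now apply Proposition A.2. For finite $M$, a nonempty bounded set of minimizers forces the pooled design to have full column rank, so the minimizer is unique. For $M=\infty$, the objective is strictly convex, and we let $\eta\downarrow0$. ∎

### A.4. Convergence of programs

**LEMMA A.3.** *Under Condition 2, limits of programs are dense in $\mathcal H$ and $\mathcal K$. For finitely many vectors of equal length that have limits, the joint empirical law converges in $W_2$, in probability, to the law of the limits. The operations of a program preserve the property of having a limit, and $(Y_i)$ has limit $Y$.*

*Proof.* By Bai and Yin (1993), $\|X\|_{\rm op}/\sqrt n\to1+\delta^{-1/2}$. If $\delta>1$, the least singular value of $X/\sqrt n$ tends to $1-\delta^{-1/2}$.

We also use the following case of Wang, Zhong and Fan (2024, Theorem 2.4). Let $\sqrt N\boldsymbol W$ be a symmetric $N\times N$ matrix with i.i.d. bounded standardized entries on and above the diagonal. Take side vectors independent of $\boldsymbol W$ whose empirical law converges almost surely, with all moments, to a law with a finite moment generating function. Let
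$$\boldsymbol z_j=\boldsymbol W\boldsymbol u_j-\sum_{l<j}\mathbb E[\partial_lu_j]\,\boldsymbol u_l.$$
Here $\boldsymbol u_j$ is a coordinatewise function of the side vectors and $\boldsymbol z_1,\dots,\boldsymbol z_{j-1}$ that is continuous, polynomially bounded and Lipschitz in the $\boldsymbol z_l$. The limiting variables $z_j$ are centered Gaussian, independent of the side variables, with $\mathbb E[z_jz_l]=\mathbb E[u_ju_l]$. If this covariance is nonsingular, the joint empirical law converges in $W_2$ to that of the limiting variables.

Given a program, make three modifications. Truncate and standardize the entries of $X$. Clip the vectors $\sqrt p\beta_k$. Add a small multiple of a new Gaussian vector before every multiplication, as in Berthier, Montanari and Nguyen (2020). These change the normalized outputs and their limits by arbitrarily small amounts. For the first modification, this follows by applying the Bai–Yin theorem to the difference of the two matrices. The third makes the covariances nonsingular.

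Now embed $X/\sqrt N$ as the off-diagonal block of $\boldsymbol W$, with $N=n+p$. Pad vectors with zeros, using the block indicator as a side vector. As in Celentano, Montanari and Wu (2020), each program vector is a function of the required form. The two blocks have proportions $1/(1+\delta)$ and $\delta/(1+\delta)$. After rescaling, $X\boldsymbol b/\sqrt p$ therefore has limiting variable
$$Gb+\delta^{-1/2}\sum_l\mathbb E\Big[\frac{\partial b}{\partial(Hu_l)}\Big]u_l,$$
where the $u_l$ are the row variables multiplied earlier. By Gaussian integration by parts, the sum equals $H^*b$, so this variable is $Ab$. The same calculation gives $A^*$ for the transpose.

This proves convergence for programs. Convergence and the closure property for general vectors follow by approximation. For $(Y_i)$, sandwich the indicator between Lipschitz functions and use the independence of $U$ and $Gb_k$.

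It remains to prove density. On each space, the closure of the program limits is stable under Lipschitz functions. It therefore contains every square-integrable function of countably many of its elements. With $\mathcal K_0=\{0\}$, independence gives $H^*\mathcal H_j\subset\mathcal K_j$ and $G^*\mathcal K_{j+1}\subset\mathcal H_j$. Suppose the closures contain $\mathcal H_j$ and $\mathcal K_j$. Then they contain $Gb=Ab-\delta^{-1/2}H^*b$ for $b\in\mathcal H_j$, and hence $\mathcal K_{j+1}$. They next contain $Hu=\delta^{1/2}(A^*u-G^*u)$ for $u\in\mathcal K_{j+1}$, and hence $\mathcal H_{j+1}$. Induction completes the proof. ∎

### A.5. Proof of Theorem 3.1

With probability tending to one, $cI\preceq S\preceq CI$ and $X^\top X/n\preceq CI$. Use the new seed vectors to write
$$x=\sqrt{1-\vartheta}\,\boldsymbol g+\sqrt{\vartheta/n}\,X^\top\boldsymbol g'.$$
Let $\mathcal D$ be generated by $X$, $(U_i)$, the pilot and the old seeds. Given $\mathcal D$, we have $x\sim N(0,S)$.

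*Step 1: fixed coefficients.* Fix $\lambda>0$, $\zeta$ and $r$. In the variable $\boldsymbol b=\sqrt p\beta$, with the inner product divided by $p$, the gradient of (3) is
$$\frac{\sqrt p}\tau X^\top\big[\boldsymbol w\{\rho'(X\boldsymbol b/\sqrt p)-\boldsymbol Y\}\big]+S(\lambda\boldsymbol b-\zeta\sqrt p\beta_s)-r\sqrt{p/M}\,x,$$
where products inside the bracket are coordinatewise. By Lemma A.3, choose a program output $\boldsymbol b$ whose limit $b$ is within $\eta$ of $\tilde b$. The displayed vector has as its limit the gradient of (6) at $b$, whose norm is at most $C\eta$. Strong convexity gives $\|\tilde\beta-\boldsymbol b/\sqrt p\|\le C\eta+o_p(1)$. Thus $\sqrt p\tilde\beta$ has limit $\tilde b$, and $x^\top\tilde\beta/\sqrt M\to t(\tilde b)$ in probability.

*Step 2: uniqueness.* Let $m<\infty$ and $r>0$, and let $\tilde\beta^0$ solve (3) with $x=0$. The Hessian of (3) lies between $cI$ and $CI$, so
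$$x^\top(\tilde\beta-\tilde\beta^0)/\sqrt M\ge r\|x\|^2/(CM).$$
The vector $\tilde\beta^0$ is $\mathcal D$-measurable and bounded in probability. Hence $x^\top\tilde\beta^0/\sqrt M\to0$, and $t(\tilde b)>0$. If $m=\infty$, then $t\equiv0$. In both cases Lemma A.1 applies on $(\mathcal H,\langle\cdot,\cdot\rangle_S)$ with $F(b)=\mathbb E[w\ell_Y(Ab)]/\tau_0$. It shows that (7) has at most one solution.

*Step 3: part (ii).* Take the coefficients from a solution of (7), and whiten as in Appendix A.3, with $\kappa_ne=S^{1/2}\beta_s$. Let $a_n$ and $s_n$ be the conditional means of $T_1$ and $T_2$ given $\mathcal D$. Step 1 and Gaussian concentration give
$$T-(a_n,s_n,\gamma_sr)\xrightarrow{\mathbb P}0.$$
The covariance of $(a_nZ_1+s_nZ_2,\kappa_nZ_1)$ therefore converges to the $S$-Gram matrix of $(\tilde b,b_s)$. By continuity, the coefficients (4) computed from this pair and $\gamma_s$ converge to $(\lambda,\zeta,r)$. Using them instead moves $\tilde\theta$ and $T$ by $o_p(1)$, again by strong convexity.

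For each fixed $\eta$, Proposition A.2 thus applies conditionally on $\mathcal D$, with probability tending to one. Choose a conditional coupling that is optimal for the cost $\min(\|\hat\theta-\tilde\theta\|,1)$. It can be chosen measurably (Villani, 2009, Corollary 5.22). Under it, $\|\hat\beta_M-\tilde\beta\|\to0$ in probability, and uniqueness of the minimizer follows as in Appendix A.3. The conditional law of $(\boldsymbol g,\boldsymbol g')$ is unchanged, so these vectors remain independent seeds. Step 1 and Lemma A.3 give (ii).

*Step 4: part (iii).* For $\nu>0$, add $\nu\|\cdot\|_S^2/2$ to (1) and to $J$. The penalized $J$ is coercive and has a minimizer $b^\nu$. Steps 1–3 apply with the penalty included in $F$. Thus the penalized estimator satisfies $\|\hat\beta^\nu\|_S\to\|b^\nu\|_S$ in probability.

Suppose (7) has no solution. If $b^\nu$ stayed bounded along some sequence $\nu\downarrow0$, a weak limit point would minimize $J$, contradicting Lemma A.1. Hence $\|b^\nu\|_S\to\infty$. Comparing objective values gives $\|\hat\beta_M\|_S\ge\|\hat\beta^\nu\|_S$, which proves (iii).

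Finally, if $m\delta h_{\rm MLE}(\|b_s\|_S)>1$, then Condition 1 holds for some fixed $B$ with probability tending to one. By Theorem 2.1, $\hat\beta_M$ is bounded in probability. Part (iii) then shows that (7) has a solution. ∎

### A.6. Proof of Theorem 3.2

Put $\varepsilon=\delta^{-1/2}$. If $u\perp\mathcal U$, then $Hu$ is centered and independent of $\mathcal B$. Hence $H^*\mathcal B\subset\mathcal U$, and likewise $G^*\mathcal U\subset\mathcal B$. In particular, $f$ and the elements of $A\mathcal B$ are $\mathcal F$-measurable.

*Step 1: existence.* Minimize
$$\mathbb Ef(V)+\frac\mu2(\|b^\circ\|^2+\sigma^2)-\langle d,b^\circ\rangle,\qquad V=Ab^\circ+\sigma Z+q,$$
over $b^\circ\in\mathcal B$, $\sigma\ge0$ and $q\in L^2(\mathcal F,Z)$, subject to $q\perp\mathcal U$ and $\|q\|\le\varepsilon\sigma$.

This convex problem is coercive if $\mu>0$. If $\mu=0$, then $\varepsilon<1$ and $f$ is strongly convex. In that case write $V=(Gb^\circ+\sigma Z)+(\varepsilon H^*b^\circ+q)$. Each bracket is an orthogonal sum, so
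$$\|V\|\ge(1-\varepsilon)(\|b^\circ\|^2+\sigma^2)^{1/2},$$
and the problem is again coercive.

Take a minimizer. Put $\psi=f'(V)$, $u=\mathrm{Proj}_{\mathcal U}\psi$ and $\Lambda=\mathbb E[\psi Z]+\mu\sigma$. Optimality in $b^\circ$ is the second equation of (9). Optimality over the cone of pairs $(\sigma,q)$ gives
$$\Lambda\ge\varepsilon\|\psi-u\|,\qquad\sigma\Lambda+\langle q,\psi-u\rangle=0.\tag{18}$$

If $\sigma=0$, then $q=0$ and $\psi$ is $\mathcal F$-measurable. Thus $\Lambda=0$ and $\psi=u$. Equation (8) and the first three equations of (9) hold for every $\gamma$. The right side of the fourth increases from $0$ to $\infty$ if $\mu>0$, and from $0$ to $1>1/\delta$ if $\mu=0$. So some $\gamma$ solves it.

If $\sigma>0$, then $\psi\ne u$. Otherwise $\mathbb E[\psi Z]=0$, and (18) would give $\mu=0$. Since $f'$ is strictly increasing, $V$ would be $\mathcal F$-measurable. This would give $0=\mathbb E[VZ]\ge(1-\varepsilon)\sigma>0$, a contradiction.

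Now (18) forces equality in the Cauchy–Schwarz inequality. With $\gamma=\varepsilon\sigma/\|\psi-u\|$, we get
$$q=-\gamma(\psi-u),\qquad\Lambda=\varepsilon^2\sigma/\gamma.$$
These give (8) and the third equation of (9). Integration by parts in (8) yields
$$\mathbb E[\psi Z]=\sigma\,\mathbb E\frac{f''(V)}{1+\gamma f''(V)},\tag{19}$$
and the fourth equation follows.

*Step 2: every solution represents $\tilde b$.* Take any solution of (9), and put $\psi=f'(V)$.

If $\sigma=0$, then $\psi=u$ and $V=Ab^\circ$. The gradient $A^*u+\mu b^\circ-d$ lies in $\mathcal B$ and is orthogonal to $\mathcal B$. Hence $\tilde b=b^\circ$, and we may take $h=H\omega$ for any unit vector $\omega\perp\mathcal U$.

If $\sigma>0$, define $\omega(Z)=-\gamma(\psi-u)/(\varepsilon\sigma)$, regarded as an $\mathcal F$-measurable random function of $Z$. By (9), $\|\omega(Z)\|=1$ and $\omega(Z)\perp\mathcal U$. Since $f''$ is bounded, the variable $D=\gamma f''(V)/\{1+\gamma f''(V)\}$ is at most a constant $\varrho<1$. The fourth equation gives
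$$\mathbb E\,\omega'(Z)^2=\delta\,\mathbb ED^2\le\varrho\,\delta\,\mathbb ED\le\varrho.$$

Consider the map $h\mapsto H\omega(Gh)$ on the unit sphere of $\mathcal B^\perp$. For such $h$, the variable $Gh$ is standard normal and independent of $\mathcal F$. Its image $H\omega(Gh)$ is therefore standard normal and independent of $\mathcal B$ and the initial variables. So the map preserves the sphere.

For standard normals $Z,Z'$ with correlation $c\in[-1,1]$, the Hermite expansion and the inequality $1-c^j\le j(1-c)$ give
$$\mathbb E\{\omega(Z)-\omega(Z')\}^2\le\mathbb E\,\omega'(Z)^2\cdot\mathbb E(Z-Z')^2.$$
Apply this conditionally on $\mathcal F$. Since $G$ and $H$ are isometries, the map is a contraction. Let $h$ be its fixed point, and put $Z=Gh$ and $b=b^\circ+\sigma h$.

We have $H^*h=\omega(Z)$, so $Ab=Ab^\circ+\sigma Z+\varepsilon\sigma\omega(Z)=V$. The gradient at $b$ is $G^*\psi+\varepsilon H\psi+\mu b-d$. It lies in $\mathcal B+\mathbb Rh$, because $\psi$ is a function of $(\mathcal F,Gh)$ and $H\psi=Hu-\varepsilon\sigma h/\gamma$. It is orthogonal to $\mathcal B$ by the second equation of (9). Its inner product with $h$ is
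$$\mathbb E[\psi Z]-\varepsilon^2\sigma/\gamma+\mu\sigma,$$
which vanishes by (19) and the fourth equation. Thus $b=\tilde b$. The pair $(\mathcal B+\mathbb Rh,\ \mathcal U+\mathbb R\omega(Z))$ is closed, so $\tilde b$ has finite rank.

*Step 3: uniqueness.* By Step 2, every solution satisfies $b^\circ=\mathrm{Proj}_{\mathcal B}\tilde b$, $\sigma=\|\tilde b-b^\circ\|$ and $u=\mathrm{Proj}_{\mathcal U}f'(A\tilde b)$. With $V=A\tilde b$ fixed, the right side of the fourth equation is strictly increasing in $\gamma$, so $\gamma$ is determined too. ∎

### A.7. Proofs of Corollaries 4.1 and 4.2

*A common reduction.* For a deterministic pilot, take $\mathcal U=\{0\}$ and let $\mathcal B$ be spanned by $g$ and the $b_k$. Then $A=G$ on $\mathcal B$. Write $b^\circ=\bar b+\alpha_gg$.

The variable $Gg$ is independent of $f$. Take $b=g$ in the second equation of (9), integrate by parts, and use the fourth equation. This gives
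$$\alpha_g=\gamma\tau_0r\sqrt{\delta(1-\vartheta)/m}.$$
The Gaussian part $\alpha_gg+\sigma h$ of $\tilde b$ therefore has variance
$$\bar\sigma^2=\delta\gamma^2\big\{\mathbb Ef'(V)^2+(1-\vartheta)\tau_0^2r^2/m\big\}.\tag{20}$$
Integration by parts in $g'$ turns $\gamma_sr=t(\tilde b)$ into
$$\gamma_s=\frac{\gamma\tau_0}m\Big\{1-\vartheta+\vartheta\,\mathbb E\frac1{1+\gamma f''(V)}\Big\}.\tag{21}$$
These steps are reversible: given $\bar\sigma$, define $\alpha_g$ as above and $\sigma^2=\delta\gamma^2\mathbb Ef'(V)^2$. In Section 4, $\bar\sigma$ is denoted by $\sigma$.

*Corollary 4.1.* Let $\vartheta=0$, $W=G\bar b+\bar\sigma Z$ and $W_k=Gb_k$. Within group $k$, the variable $V$ is the variable $v_Y$ of (4) for $(W,W_k,\gamma_k)$, and $f'(V)=\bar w_k\psi_Y$. By (12), the remaining part of the second equation of (9) reads
$$\sum_kc_k(\lambda_k\bar b-\zeta_kb_k)=0.$$
Together with (20), (21) and the fourth equation, this is (10).

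Suppose $X$ is Gaussian and only the Gram matrix converges. Rotate the $\beta_k$ into the span $E$ of finitely many normalized indicators of disjoint blocks of equal proportions. Use the square root of the Gram matrix as their coordinates. Condition 2 then holds, with the indicators listed as empty groups. The residual $\hat\beta_M-\delta\gamma\sum_kc_k\zeta_k\beta_k$ has norm tending to $\bar\sigma$, and its projection on $E$ tends to zero. Its law is invariant under orthogonal maps that fix $E$ pointwise. Its direction in $E^\perp$ is thus uniform, which gives the coupling with $\boldsymbol Z$.

To identify the systems of Li and Huang, let $P_k$ solve $P_k+\gamma_k\rho'(P_k)=W$. The symmetry $v_1(W)=-v_0(-W)$ gives
$$\gamma_k^2r_k^2=2\mathbb E[\rho'(-W_k)(W-P_k)^2],\qquad\gamma_k\zeta_k=-2\mathbb E[\rho''(W_k)P_k],$$
$$1-\gamma_k\lambda_k=\mathbb E\frac{2\rho'(-W_k)}{1+\gamma_k\rho''(P_k)}.$$
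For finite $m$, substitute these into (10), use $\gamma c_s=m\gamma_s$, and resolve $\bar b$ along $b_0$ and its orthogonal complement. The result is their (11). For $m=\infty$ and $b_s=0$, we have $\gamma_s=0$ and $\lambda_s=\mathbb E\rho''(W)$, and the result is their (15).

*Corollary 4.2.* The vector $\Sigma^{1/2}\hat\beta_M$ is the estimator for the whitened design and its own sample covariance. We may therefore take $\Sigma=I$, and rotate $\beta_0$ to have equal coordinates. With $\vartheta=1$, $b_s=0$ and $\bar b=\alpha b_0$, equations (7), (9), (20) and (21) become (11). A unique solution exists because $m\delta h_{\rm MLE}(0)>1$.

By rotational invariance, $\hat\beta_M=\hat\alpha\beta_0+\hat\sigma v$, where $v$ is uniform on the unit sphere of $\beta_0^\perp$. Theorem 3.1 gives $(\hat\alpha,\hat\sigma)\to(\alpha,\sigma)$ in probability, which proves the first claim. For the second we argue as in Zhao, Sur and Candès (2022). If $\|a\|=1$ and $\sqrt p\,a^\top\beta_0=O(1)$, then $\sqrt p(\hat\alpha-\alpha)a^\top\beta_0\to0$ in probability and $\sqrt p\,a^\top v\rightsquigarrow N(0,1)$. ∎

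## REFERENCES

BAI, Z. D. and YIN, Y. Q. (1993). Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. *Ann. Probab.* **21** 1275–1294.

BELLEC, P. C. and KORIYAMA, T. (2023). Existence of solutions to the nonlinear equations characterizing the precise error of M-estimators. arXiv:2312.13254.

BERTHIER, R., MONTANARI, A. and NGUYEN, P.-M. (2020). State evolution for approximate message passing with non-separable functions. *Inf. Inference* **9** 33–79.

BOLTHAUSEN, E. (2014). An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.* **325** 333–366.

CANDÈS, E. J. and SUR, P. (2020). The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. *Ann. Statist.* **48** 27–42.

CELENTANO, M., CHENG, C., PANANJADY, A. and VERCHAND, K. A. (2025). State evolution beyond first-order methods I: Rigorous predictions and finite-sample guarantees. arXiv:2507.19611.

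CELENTANO, M. and MONTANARI, A. (2024). Correlation adjusted debiased Lasso: Debiasing the Lasso with inaccurate covariate model. *J. R. Stat. Soc. Ser. B* **86**.

CELENTANO, M., MONTANARI, A. and WEI, Y. (2023). The Lasso with general Gaussian designs with applications to hypothesis testing. *Ann. Statist.* **51** 2194–2220.

CELENTANO, M., MONTANARI, A. and WU, Y. (2020). The estimation error of general first order methods. In *Conference on Learning Theory*.

CUI, H. and LU, Y. M. (2026). Asymptotic theory of iterated empirical risk minimization, with applications to active learning. arXiv:2601.23031.

HUANG, D., STEIN, N., RUBIN, D. B. and KOU, S. (2020). Catalytic prior distributions with application to generalized linear models. *Proc. Natl. Acad. Sci. USA* **117** 12004–12010.

LI, W. and HUANG, D. (2024). Using synthetic data to regularize maximum likelihood estimation. arXiv:2407.04194. Revised in 2026 as *Regularization using synthetic data for high-dimensional inference*.

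LOUREIRO, B., GERBELOT, C., CUI, H., GOLDT, S., KRZAKALA, F., MÉZARD, M. and ZDEBOROVÁ, L. (2021). Learning curves of generic features maps for realistic datasets with a teacher-student model. *Adv. Neural Inf. Process. Syst.* **34**.

MIOLANE, L. and MONTANARI, A. (2021). The distribution of the Lasso: Uniform control over sparse balls and adaptive parameter tuning. *Ann. Statist.* **49** 2313–2335.

REZAEI, P., KOVAČEVIĆ, F., LOCATELLO, F. and MONDELLI, M. (2025). High-dimensional analysis of synthetic data selection. arXiv:2510.08123.

SALEHI, F., ABBASI, E. and HASSIBI, B. (2019). The impact of regularization on high-dimensional logistic regression. *Adv. Neural Inf. Process. Syst.* **32**.

STERZINGER, P. (2026). Proportional-limit asymptotics for Diaconis–Ylvisaker-penalised logistic regression with fitted intercept. arXiv:2609.09831.

STRASSEN, V. (1965). The existence of probability measures with given marginals. *Ann. Math. Statist.* **36** 423–439.

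SUR, P. and CANDÈS, E. J. (2019). A modern maximum-likelihood theory for high-dimensional logistic regression. *Proc. Natl. Acad. Sci. USA* **116** 14516–14525.

THRAMPOULIDIS, C., OYMAK, S. and HASSIBI, B. (2015). Regularized linear regression: A precise analysis of the estimation error. In *Conference on Learning Theory* 1683–1709.

VILLANI, C. (2009). *Optimal Transport: Old and New*. Springer.

WANG, T., ZHONG, X. and FAN, Z. (2024). Universality of approximate message passing algorithms and tensor networks. *Ann. Appl. Probab.* **34**. Theorem numbering as in arXiv:2206.13037.

YANG, G. (2020). Tensor programs III: Neural matrix laws. arXiv:2009.10685.

ZHAO, Q., SUR, P. and CANDÈS, E. J. (2022). The asymptotic distribution of the MLE in high-dimensional logistic models: Arbitrary covariance. *Bernoulli* **28** 1835–1861.
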